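# A Short Construction of Neural Networks Robust to Adversarial Examples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Paluzo-Hidalgo, Gonzalez-Diaz, Gutiérrez-Naranjo and Heras proved that every finite labelled dataset is classified exactly by a two-hidden-layer neural network that has no adversarial examples of a sufficiently small size. We prove this theorem with one formula. The network outputs the uniform score vector, which carries no label, except near each data point, where a bump moves the output towards the correct label. The argument uses only ReLU activations, works for every norm, and reaches every attack size for which a robust classifier exists. Applied to the vertices of a fine triangulation, the same idea gives a robust simplicial-map neural network without simplicial approximation.

**Keywords:** neural network; adversarial examples; global robustness; simplicial map

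## 1. Introduction

A neural network may assign different labels to two inputs that are almost equal [1]. Paluzo-Hidalgo, Gonzalez-Diaz, Gutiérrez-Naranjo and Heras [2, Theorem 3] showed that this can be prevented by construction. For every finite labelled dataset and every small enough $r>0$, they obtain a two-hidden-layer network that outputs probability vectors, returns the exact one-hot label at each data point, and never gives different labels to two points at distance at most $r$. The last property concerns all labelled points of the domain, whether or not they belong to the dataset.

Their proof starts from a simplicial map on a Delaunay complex and thickens its decision boundary. To do so, it defines a collapsing map on each simplex of a subdivision and checks that these maps fit together. It then applies a quantitative Simplicial Approximation Theorem [3], lifts the first map to iterated subdivisions, and follows the labels through the composition.

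We keep their idea of a thick decision boundary, but build it directly. The constant map with value $u=(1/k,\dots,1/k)$ labels nothing. Moving the output from $u$ towards a one-hot vector, by any amount, produces that label. So it is enough to make this move on small neighbourhoods of the data points, and robustness reduces to the distance between those neighbourhoods. This gives Theorem 1, which by itself proves [2, Theorem 3] and determines the exact range of $r$.

The construction in [2] has features beyond the statement of the theorem: its network comes from a simplicial map, and it follows the Delaunay classifier away from the decision boundary. Theorem 2 and Corollary 1 recover these features, for a range of $r$ twice as large as the one given there.

Several ingredients have precedents. Localized bumps computed by two hidden layers are classical [4,5], and Mücke and Steinwart [6] add local corrections of this kind to a predictor in order to interpolate data. ReLU networks that classify correctly on balls around the data points are constructed in [7,8], and a Lipschitz classifier with this property is given in [9]. Those results concern robustness at the data points only. The notion of robustness in [2] is called *global robustness* by Leino, Wang and Fredrikson [10], who obtain it by adding an abstention output to a Lipschitz classifier. Corollary 1 is a simplicial counterpart of their Theorems 1 and 2, which do not address depth or exact one-hot outputs. Tramèr [11] showed that abstention doubles the attainable attack size. Urysohn-type separation by two-hidden-layer networks appears in [12], and the vertex rule in Theorem 2 is a form of the usual piecewise linear Urysohn function. We know of no proof of [2, Theorem 3] other than the original one. Our contribution is the observation that, with $u$ as the background value, elementary bumps prove the whole statement.

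Section 2 fixes the definitions. Section 3 proves the main theorem. Section 4, on which that proof does not depend, treats simplicial-map neural networks. Section 5 concludes.

## 2. Background

The definitions in this section follow [2]. Fix any norm $\|\cdot\|$ on $\mathbb R^d$. Distances and diameters refer to this norm, and an infimum over the empty set is $\infty$. We write $\|x\|_1=\sum_m|x_m|$ and $a_+=\max\{a,0\}$, the latter coordinatewise for vectors.

Let $e_1,\dots,e_k$ be the one-hot vectors of $\mathbb R^k$, let $\Delta$ be their convex hull, and let $u=(1/k,\dots,1/k)$. We assume $k\ge2$, since for $k=1$ a constant network proves the theorem.

**Definition 1.** A *two-hidden-layer neural network* is a composition $\mathcal N=f_3\circ f_2\circ f_1$, where $f_i(y)=\phi_i(W^{(i)};y;b_i)$ is given by a weight matrix $W^{(i)}$, a bias $b_i$ and an activation function $\phi_i$. It is a *ReLU network* if $f_i(y)=(W^{(i)}y+b_i)_+$ for $i=1,2$ and $f_3$ is affine.

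**Definition 2.** A *labelled dataset* is a set $D=\{(p_1,\ell_1),\dots,(p_n,\ell_n)\}$ with distinct points $p_i\in\mathbb R^d$ and labels $\ell_i\in\{e_1,\dots,e_k\}$. A network $\mathcal N$ *characterizes* $D$ if its values lie in $\Delta$ and $\mathcal N(p_i)=\ell_i$ for all $i$. We put
$$\delta(D):=\inf\{\|p_i-p_h\|:\ell_i\ne\ell_h\}>0 .$$

**Definition 3.** Let $X\subseteq\mathbb R^d$ and $F:X\to\Delta$. A point $x$ *has label* $e_j$ if the $j$-th coordinate of $F(x)$ is strictly larger than all the others. These points form the set $C^j_F$. The points with no label form the *decision boundary* $\Gamma_F$, and the points where $F$ is one-hot form the *confidence set* $T_F$. The map $F$ is *robust to adversarial attacks of size $r$* if any two points with different labels are at distance greater than $r$.

As in [2], a perturbation that lands in the decision boundary is not an adversarial example. Otherwise, on a convex domain, a single label would spread everywhere in steps of length $r$.

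**Remark 1.** For $t\in[0,1]$, the vector $(1-t)u+te_j$ lies in $\Delta$, and its $j$-th coordinate exceeds each of the others by $t$. A point with this output therefore has label $e_j$ if $t>0$, and no label if $t=0$.

## 3. Classification with ReLU Neural Networks

Since $\delta(D)>0$, the following result contains [2, Theorem 3].

**Theorem 1.** *Let $D$ be a labelled dataset with $n$ points and let $0<r<\delta(D)$. Then there is a two-hidden-layer ReLU network $\mathcal N:\mathbb R^d\to\Delta$, with hidden widths $2dn$ and $n$, that characterizes $D$ and is robust to adversarial attacks of size $r$.*

**Proof.** The sets $U_i=\{x:\|x-p_i\|_1<\varepsilon\}$ shrink to the points $p_i$ as $\varepsilon\to0$. Fix $\varepsilon>0$ so small that they are pairwise disjoint and $\operatorname{dist}(U_i,U_h)>r$ whenever $\ell_i\ne\ell_h$. Define
$$\mathcal N(x):=u+\sum_{i=1}^n t_i(x)\,(\ell_i-u),\qquad t_i(x):=\Big(1-\frac{\|x-p_i\|_1}{\varepsilon}\Big)_+ .$$
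This is a ReLU network. The first layer computes the $2dn$ coordinates of the vectors $(x-p_i)_+$ and $(p_i-x)_+$. Since $|a|=a_++(-a)_+$, the second layer computes $t_1,\dots,t_n$ from them, and the output is affine in the $t_i$.

Outside the sets $U_i$ we have $\mathcal N=u$, so no point there has a label. On $U_i$ we have $\mathcal N=(1-t_i)u+t_i\ell_i$ with $0<t_i\le1$, so every point of $U_i$ has label $\ell_i$, by Remark 1. Hence points with different labels are more than $r$ apart. All values lie in $\Delta$, and $t_i(p_i)=1$ gives $\mathcal N(p_i)=\ell_i$. $\square$

**Remark 2.** The range of $r$ is optimal. If $r\ge\delta(D)$, two data points with different labels are within distance $r$, so no map that characterizes $D$ is robust.

The weights are also explicit. If $c$ is the largest norm of a standard basis vector of $\mathbb R^d$, then $\|x\|\le c\|x\|_1$. Thus any $\varepsilon>0$ with $2\varepsilon\le\min_{i\ne h}\|p_i-p_h\|_1$ and $2c\varepsilon<\delta(D)-r$ will do.

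**Example 1.** Take the two data points of [2, Example 1], namely $p_1=(8,4)$ with label $e_1$ and $p_2=(4,8)$ with label $e_2$. In the Euclidean norm, $\delta(D)=4\sqrt2$. For $r=5$ we may take $\varepsilon=1/4$, which gives
$$t_1=(1-4|x_1-8|-4|x_2-4|)_+,\qquad t_2=(1-4|x_1-4|-4|x_2-8|)_+ .$$
The network $\mathcal N=\tfrac12(1+t_1-t_2,\;1-t_1+t_2)$ characterizes $D$ and is robust to adversarial attacks of size $5$.

## 4. Classification with Simplicial-Map Neural Networks

The network of Theorem 1 labels only points near the data. We now use the same idea to label arbitrary separated regions, with a network of the type considered in [2].

Throughout, $K$ is a finite simplicial complex embedded in $\mathbb R^d$ whose maximal simplices have dimension $d$. For instance, $K$ may be one large simplex containing the data, or the Delaunay triangulation used in [2]. We identify a simplex $\sigma$ with its vertex set, and write $|\sigma|$ for its convex hull and $|K|$ for the union of these hulls. Each $x\in|K|$ has barycentric coordinates $\lambda_v(x)\ge0$, indexed by the vertices of $K$. They sum to $1$, and if $x\in|\sigma|$ they vanish for $v\notin\sigma$.

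A *vertex map* $\psi$ from $K$ to a complex $M$ sends vertices to vertices and simplices to simplices. It induces the *simplicial map*
$$\psi^c(x)=\sum_v\lambda_v(x)\,\psi(v).$$

We use one standard fact: for every $\varepsilon>0$, there is an $s$ such that all simplices of the iterated barycentric subdivision $\operatorname{Sd}^sK$ have diameter at most $\varepsilon$ [13, Theorem 15.4]. Let $L$ be the complex of faces of $\Delta$. Each pair $\{u,e_j\}$ is an edge of $\operatorname{Sd}L$.

**Definition 4** (adapted from [2,3]). Let $\psi$ be a vertex map from $K$ to a finite complex $M$ in $\mathbb R^k$. The *simplicial-map neural network* $\mathcal N_\psi$ has the following layers.

- The first hidden layer has a block of neurons $(\sigma,v)$, $v\in\sigma$, for each maximal simplex $\sigma=\{v_0,\dots,v_d\}$ of $K$. The block computes
$$\begin{pmatrix}v_0&\cdots&v_d\\1&\cdots&1\end{pmatrix}^{-1}\begin{pmatrix}x\\1\end{pmatrix}.$$
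The activation sets to zero every block with a negative entry and divides the remaining blocks by their number.
- The second hidden layer has a block of neurons $(\mu,w)$, $w\in\mu$, for each maximal simplex $\mu$ of $M$. The value $y_w$ of the neuron $(\mu,w)$ is the sum of the neurons $(\sigma,v)$ with $\psi(v)=w$.
- The output is the average of $\sum_{w\in\mu}y_w\,w$ over the blocks $\mu$ whose entries sum to $1$.

**Proposition 1** (cf. [3]). *We have $\mathcal N_\psi=\psi^c$ on $|K|$.*

**Proof.** The first layer keeps the blocks with $x\in|\sigma|$. Before the division, each of them lists the numbers $\lambda_v(x)$, $v\in\sigma$, which include all the nonzero ones. Hence $y_w=\sum_{\psi(v)=w}\lambda_v(x)$. The vertices $w$ with $y_w>0$ form a simplex of $M$, and the blocks with sum $1$ are those of the maximal simplices containing it. There is at least one, and each yields $\sum_wy_w\,w=\psi^c(x)$. $\square$

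**Remark 3.** The neurons and weights are those of [2, Definition 11], but the rules that select blocks differ. As printed there, the only selection takes place in the output layer. When $M$ has one maximal simplex, this makes the network affine wherever it is defined. The rules above give the intended function $\psi^c$.

### Computing Robust Networks with Prescribed Labels

**Theorem 2.** *Let $r,\varepsilon>0$, and let $A_1,\dots,A_k\subseteq|K|$ satisfy $\operatorname{dist}(A_i,A_j)>r+4\varepsilon$ for $i\ne j$. Then there is a vertex map $\psi$ from some $\operatorname{Sd}^sK$ to $\operatorname{Sd}L$ such that:*

*(a) $\mathcal N_\psi=e_j$ on $A_j$;*

*(b) every point $x$ with label $e_j$ satisfies $\operatorname{dist}(x,A_j)\le2\varepsilon$;*

*(c) $\mathcal N_\psi$ is robust to adversarial attacks of size $r$.*

**Proof.** Choose $s$ so that the simplices of $\operatorname{Sd}^sK$ have diameter at most $\varepsilon$. For each vertex $v$, put
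$$\psi(v):=\begin{cases}e_j&\text{if }\operatorname{dist}(v,A_j)\le\varepsilon,\\ u&\text{if there is no such }j.\end{cases}$$
If two vertices of one simplex, possibly equal, were within $\varepsilon$ of $A_i$ and $A_j$ with $i\neq j$, we would have $\operatorname{dist}(A_i,A_j)\le3\varepsilon$. So $\psi$ is well defined and sends each simplex into an edge $\{u,e_j\}$. It is therefore a vertex map, and $\mathcal N_\psi=\psi^c$ by Proposition 1.

Let $x\in|\sigma|$ with $\sigma\in\operatorname{Sd}^sK$. If $x\in A_j$, every vertex of $\sigma$ goes to $e_j$, which gives (a). If $x$ has label $e_j$, then some vertex of $\sigma$ goes to $e_j$ by Remark 1, which gives (b). Finally, (c) follows from (b) and the triangle inequality. $\square$

Suppose that $|K|$ contains the data, and take $A_j=\{p_i:\ell_i=e_j\}$ with $\varepsilon$ small. For every $r<\delta(D)$, we obtain a simplicial-map neural network that characterizes $D$ and is robust to adversarial attacks of size $r$. Larger sets $A_j$ let the network follow a given classifier.

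**Corollary 1.** *Let $|K|$ be convex, let $F:|K|\to\Delta$ be continuous, and let $0<r<2\rho$. Then there is a simplicial-map neural network $\mathcal N:|K|\to\Delta$, robust to adversarial attacks of size $r$, such that for every $j$ we have $C^j_{\mathcal N}\subseteq C^j_F$ and $\mathcal N=e_j$ on*
$$A_j:=\{x\in C^j_F:\operatorname{dist}(x,\Gamma_F)\ge\rho\}.$$

**Proof.** The sets $C^j_F$ are disjoint and open in $|K|$, so a segment that avoids $\Gamma_F$ lies in one of them. A segment from $A_i$ to $A_j$ with $i\ne j$ therefore meets $\Gamma_F$, and its length is at least $2\rho$. Apply Theorem 2 with $4\varepsilon<2\rho-r$. It remains to check the inclusion. By (b), a point $x\in C^j_{\mathcal N}$ is at distance less than $\rho$ from some $a\in A_j$. The segment from $a$ to $x$ avoids $\Gamma_F$, so $x\in C^j_F$. $\square$

**Remark 4.** In [2], the vertices of a polytope around the data receive an additional label, *unknown*. This case is covered by adding them to $D$ and counting that label among the $k$ classes. The proof in [2] takes $r<\rho$, where $\rho=\operatorname{dist}(T_F,\Gamma_F)$ and $F$ is the Delaunay classifier.

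With this $F$ and $\rho$, Corollary 1 applies to all $r<2\rho$. Its network equals $F$ on the whole confidence set $T_F$, which contains the data, and it assigns no label that $F$ does not assign. Remark 2 then gives $2\rho\le\delta(D)$, so Theorem 1 also covers at least twice the range of [2].

## 5. Conclusions and Future Work

The main theorem of [2] follows from adding one bump per data point to the uniform score vector. The proof needs no triangulation, general position assumption or approximation theorem, and it shows that robust networks exist exactly when $r<\delta(D)$. When a simplicial-map network is wanted, one rule on the vertices of a fine subdivision replaces the collapsing map, its simplicial approximation and the lifting to subdivisions.

We have not tried to minimize the size of the networks. The ReLU network has $(2d+1)n$ hidden neurons, while the first layer of the simplicial one grows by a factor of $(d+1)!$ with each subdivision, as it does in [2]. A natural next question is how few neurons suffice when large regions must be labelled.

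## References

1. Szegedy, C.; Zaremba, W.; Sutskever, I.; Bruna, J.; Erhan, D.; Goodfellow, I.; Fergus, R. Intriguing properties of neural networks. *arXiv* **2013**, arXiv:1312.6199.
2. Paluzo-Hidalgo, E.; Gonzalez-Diaz, R.; Gutiérrez-Naranjo, M.A.; Heras, J. Simplicial-Map Neural Networks Robust to Adversarial Examples. *Mathematics* **2021**, *9*, 169.
3. Paluzo-Hidalgo, E.; Gonzalez-Diaz, R.; Gutiérrez-Naranjo, M.A. Two-hidden-layer feed-forward networks are universal approximators: A constructive approach. *Neural Netw.* **2020**, *131*, 29–36.
4. Chui, C.K.; Li, X.; Mhaskar, H.N. Neural networks for localized approximation. *Math. Comp.* **1994**, *63*, 607–623.
5. Chui, C.K.; Lin, S.-B.; Zhang, B.; Zhou, D.-X. Realization of spatial sparseness by deep ReLU nets with massive data. *arXiv* **2019**, arXiv:1912.07464.
6. Mücke, N.; Steinwart, I. Empirical Risk Minimization in the Interpolating Regime with Application to Neural Network Learning. *arXiv* **2019**, arXiv:1905.10686.
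7. Bastounis, A.; Hansen, A.C.; Vlačić, V. The mathematics of adversarial attacks in AI: Why deep learning is unstable despite the existence of stable neural networks. *arXiv* **2021**, arXiv:2109.06098.
8. Yu, L.; Gao, X.-S.; Zhang, L. Optimal Robust Memorization with ReLU Neural Networks. In Proceedings of ICLR, 2024.
9. Yang, Y.-Y.; Rashtchian, C.; Zhang, H.; Salakhutdinov, R.; Chaudhuri, K. A Closer Look at Accuracy vs. Robustness. *arXiv* **2020**, arXiv:2003.02460.
10. Leino, K.; Wang, Z.; Fredrikson, M. Globally-Robust Neural Networks. In Proceedings of ICML, 2021; arXiv:2102.08452.
11. Tramèr, F. Detecting Adversarial Examples Is (Nearly) As Hard As Classifying Them. *arXiv* **2021**, arXiv:2107.11630.
12. Sung, C. Geometric separation and constructive universal approximation with two hidden layers. *arXiv* **2026**, arXiv:2602.12482.
13. Munkres, J.R. *Elements of Algebraic Topology*; Addison-Wesley: Menlo Park, CA, USA, 1984.
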